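# Purely Private Everlasting Prediction for Every VC Class: A Dimension-Free Budget and an Unavoidable Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private everlasting predictor is trained once and then labels an endless stream of queries, protecting both its training set and the queries. Such predictors exist for all classes of finite VC dimension under approximate differential privacy. Under pure differential privacy, earlier methods cover only classes that have a purely private learner, which excludes even thresholds on the line. We determine whether finite VC dimension suffices in the pure model. Every VC class admits an everlasting predictor with error $\alpha$, polynomial sample size, and pure privacy budget $20\ln(4/\alpha)$ over the whole infinite horizon. This budget does not depend on the dimension or the domain. Its growth as $\alpha\to0$ cannot be removed: for one class of VC dimension at most two, every predictor with budget $\epsilon\ge1$ has error above $\exp(-500\epsilon^2e^{\epsilon})$, however large its training set.

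## I. Introduction

Publishing a classifier under differential privacy [2] can be much harder than learning it. Thresholds on the real line have VC dimension one, yet they have no private learner [3]. Private prediction [4] avoids this obstacle by hiding the classifier and releasing only its answers. Naor, Nissim, Stemmer and Yan [5] showed that answers can be given forever, for every VC class, if the predictor renews itself from the queries. The queries then need protection too.

That guarantee is $(\epsilon,\delta)$-differential privacy with $\delta>0$, which allows each record to be exposed with probability $\delta$. Stemmer [6] observed that $\delta$ must therefore be much smaller than the reciprocal of the number of queries. He asked whether prediction can be truly everlasting, and gave a positive answer under a relaxed definition in which $\delta$ decays with time. Under the original definition, the only value suitable for an infinite stream is $\delta=0$. This leaves the following question: *does finite VC dimension suffice for everlasting prediction under pure differential privacy?*

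### A. Related Literature

Purely private learning is characterized by the representation dimension [7], which is at least of the order of the Littlestone dimension [8]. Publishing a private hypothesis therefore fails for thresholds, rectangles and halfspaces over the reals. The prediction methods of [4], [9] do not protect the queries, and neither does Yan's recent method for long adversarial streams [10]. The constructions of [5], [6] protect the queries but need $\delta>0$. So does Sanyal's horizon-independent predictor [11], which also assumes finite Littlestone dimension and receives true labels as feedback.

Our goal of a finite pure budget follows Chen and Wang [1], who achieve it in distributed online optimization. They let each message depend on an average over a growing body of data and keep the noise from vanishing. The privacy losses of one record then have a finite sum, which gives a pure guarantee over an infinite horizon. In prediction, similar accounting gives a finite budget that grows with the dimension (Remark 2). Our upper bound avoids that growth.

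Several ingredients are borrowed. The phase structure is that of [5], the relabeling step is LabelBoost [12], and the stopping test is the sparse vector technique [13]. Mixing with a reference distribution is a known way to obtain pure privacy; see, e.g., [14]. Our reference distribution uses Shtarkov's maximized likelihood [15] and Maurey's sampling argument [16]. The lower bound uses a Ramsey theorem of Evans, Hubička and Nešetřil [17], together with the random-order and minimax arguments that connect Ramsey theory to amenability [18], [19].

### B. Contributions

- We give a purely private everlasting predictor for every VC class, with polynomial sample size and budget $20\ln(4/\alpha)$ (Theorems 1 and 2). For $\alpha=1/4$, one absolute constant serves all VC classes.
- We prove that no finite budget permits arbitrarily small error for all VC classes. A budget of $(1-o(1))\ln\ln(1/\alpha)$ is necessary already in VC dimension two (Theorem 3). Approximate privacy has no such error floor [5].
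- We introduce a way to handle rare transcripts that reveal too much. Any such transcript is explained exponentially better by an extrapolated predictor. A reference process built by rejection sampling therefore covers it.

Section II states the problem and Section III gives the algorithm. Sections IV and V analyze accuracy and privacy. Section VI proves the error floor, and Section VII concludes.

**Notations:** Labels lie in $\{\pm1\}$. A *trace* of a class on a list of points is a labeling of that list by a member of the class. For $g:\mathcal X\to[-1,1]$ and lists $x,y$ of equal length, let $p_g(y|x)=\prod_t\frac{1+y_tg(x_t)}2$. To *answer with $g$* is to draw each label from $p_g$. Distances between laws are in total variation, and $\tilde O$ hides logarithmic factors.

## II. Problem Statement

### A. Everlasting prediction

**Assumption 1.** The class $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ has finite VC dimension $d\ge1$. For uncountable $\mathcal X$, the usual measurability conditions hold.

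A predictor receives $S\in(\mathcal X\times\{\pm1\})^n$. At each time $t\ge1$ it selects a hidden, possibly randomized hypothesis $h_t$, receives a query $x_t$, and outputs $y_t=h_t(x_t)$. It never receives another true label.

**Definition 1** (Accuracy [5], [6]). A predictor is $(\alpha,\beta)$-accurate if the following holds for every $c\in\mathcal C$ and every distribution $\mathcal D$. When all points are i.i.d. from $\mathcal D$ and $S$ is labeled by $c$, with probability at least $1-\beta$ every $h_t$ satisfies $\mathbb P_{x\sim\mathcal D}[h_t(x)\ne c(x)]\le\alpha$.

### B. Pure differential privacy

Let $\mathbb P(y|S,x)$ be the probability of the answers $y$ on a fixed finite query list $x$. Let $y_{-s}$ omit the $s$-th answer.

**Definition 2** (Privacy). A predictor is $\epsilon$-private if, for all inputs of all lengths,

- $\mathbb P(y|S,x)\le e^\epsilon\,\mathbb P(y|S',x)$ whenever $S,S'$ differ in one record;
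- $\mathbb P(y_{-s}|S,x)\le e^\epsilon\,\mathbb P(y_{-s}|S,x')$ whenever $x,x'$ differ only at position $s$.

**Remark 1.** This is equivalent to the adaptive definition of [5] with $\delta=0$. Once an adversary's coins and view are fixed, so are its queries, and the probability of the view is one of the probabilities above. By a hybrid argument, changing the queries in a set $J$ multiplies the probability of any event about the answers outside $J$ by at most $e^{\epsilon|J|}$.

## III. Purely Private Everlasting Prediction Algorithm

### A. Algorithm design

Fix $\alpha\in(0,1/4]$ and $\beta\in(0,1)$. Put
$$\mathcal H=\mathcal C\cup(-\mathcal C),\quad \mathcal G=(1-\tfrac\alpha2)\operatorname{conv}(\mathcal H),\quad \kappa=\ln\tfrac4\alpha,\quad \phi(u)=\min\{\kappa,2|u|/\alpha\}.$$
The set $\mathcal G$ contains every finite combination $\sum a_ic_i$ of concepts with $\sum|a_i|\le1-\alpha/2$. Since $1+yg(x)\in[\alpha/2,2]$ for $g\in\mathcal G$, all $g,g'\in\mathcal G$ satisfy
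$$|\ln p_g(y|x)-\ln p_{g'}(y|x)|\le\sum_t\phi\big((g-g')(x_t)\big).\tag{1}$$

For $m$ i.i.d. points, let $\xi$ be the supremum of $\mathcal D(c\ne c')$ over pairs $c,c'\in\mathcal C$ that agree on those points. By the $\varepsilon$-net theorem [20], some power of two $m=O(\frac d\alpha\ln\frac1\alpha)$ gives $\mathbb P[\xi>\alpha/16]\le\alpha/16$ for every $\mathcal D$. Hence $\mathbb E\xi\le\alpha/8$. Set $\gamma=\alpha^2/(2048m^2)$, and let $\ell$ be the least power of two with $\ell\ge4/(\alpha\gamma)^2$.

The algorithm runs in phases. Phase $j$ starts with a labeled *pool* $S_{j-1}$ of size $n_j=2^{j-1}n$, where $S_0=S$, and answers $N=2n_j$ queries. Let $\Delta$ be the largest power of two not exceeding $\sqrt{\alpha n_j}/2$, and put
$$k=\frac{n_j}m,\quad K=\frac{n_j}\Delta,\quad B=2K,\quad L=\ln2+d\ln(3n_j+1),\quad \beta_j=\frac\beta{12j^2}.$$
Note that $K\ge4\Delta/\alpha$. By Sauer's lemma, $\mathcal H$ has at most $e^L$ traces on any $3n_j$ points.

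**Assumption 2.** The size $n$ is a power of two, and in every phase $j$:

1. $2\ell L\le\gamma\Delta$ and $\kappa\Delta\le\gamma N$;
2. $Ne^{-\gamma N}$, $e^{-2\gamma^2N/(3\kappa^2)}$ and $e^{-\alpha^2k/32}$ are at most $\beta_j$;
3. $\theta_j+(L+\ln(1/\beta_j))/n_j\le\alpha/(8j^2)$, where $\theta_j=\sqrt{8(2L+\ln(4/\beta_j))/n_j}$.

These conditions give $m\le\ell\le\Delta\le K$, so the partitions below are exact. All partitions are by position. Each phase uses four objects.

*Averaged predictor.* Split the pool into $k$ parts of size $m$. Apply a fixed empirical risk minimizer over $\mathcal C$ to each part, obtaining $f_1,\dots,f_k$. Let $f=\frac{1-\alpha}k\sum_if_i$.

*Discrepancy.* Separately, split the unlabeled pool into *groups* $V_1,\dots,V_K$ of size $\Delta$. Split the queries into consecutive *blocks* $x^1,\dots,x^B$ of size $\Delta$, with answers $y^1,\dots,y^B$. Define
$$\Lambda_b=\frac1K\sum_{i=1}^K\ \sup_{g,g'\in\mathcal G}\Big[\sum_{x\in x^b}\phi\big((g-g')(x)\big)-\sum_{x\in V_i}\phi\big((g-g')(x)\big)\Big],$$
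and $\Lambda_{\le b}=\Lambda_1+\dots+\Lambda_b$. This measures how unlike the pool the queries are.

*Proposal.* Divide the groups equally into $\ell$ *sections*. A *description* $v$ specifies one trace of $\mathcal H$ on each section. By a fixed rule, assign to each labeled group a consistent member of $\mathcal H$, called its *fit*. Let $g_v$ be $1-\alpha/2$ times the average of the $K$ fits. With $v$ uniform over all descriptions, define
$$Q_b(y^b)=\mathbb E_v\,p_{g_v}(y^b|x^b).$$

*Target.* Define
$$T_b(y^b)=e^{-2\gamma\Delta-\Lambda_b}\sup_{g\in\mathcal G}p_g(y^b|x^b).$$
Lemma 2 shows that $T_b\le Q_b/2$ on every input.

---

**Algorithm 1** (phase $j=1,2,\dots$)

1. With probability $1-\beta_j$ run Step 2. Otherwise run Step 3.
2. *Main branch.* Draw independent $\nu_0,\dots,\nu_{B-1}$ with density $e^{-2|\nu|}$. Answer with $f$. After each block $b<B$, stop if $\Lambda_{\le b}+\nu_b\ge3\gamma N+\nu_0$.
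3. *Reference branch.* For each block, draw a fresh uniform description $v$ and answer with $g_v$. After each block $b<B$, continue with probability $T_b(y^b)/Q_b(y^b)$, and otherwise stop.
4. If the branch has stopped, answer the rest of the phase with uniform signs.
5. *Relabeling.* Draw a trace of $\mathcal C$ on the pool and the $N$ queries together. Its probability is proportional to $e^{-D}$, where $D$ counts its disagreements with the pool's labels. The queries, with the labels of this hidden trace, form $S_j$.

---

**Remark 2.** Consider the algorithm without stopping and without the reference branch. By (1), one pool record changes the log-probability of each answer by at most $4/(\alpha k)$. Summing these losses as in [1] gives $8m/\alpha$ in every phase, because the average grows as fast as the number of answers. This is finite but proportional to $d$. The reference branch, although rarely run, removes this dependence.

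### B. Algorithm complexity discussion

We have $1/\gamma=\tilde O(d^2\alpha^{-4})$, $\ell=O((\alpha\gamma)^{-2})$ and $\Delta\ge\sqrt{\alpha n_j}/4$. The quantities $L$ and $\ln(1/\beta_j)$ grow at most linearly in $j$, whereas $n_j$ doubles. Assumption 2 therefore holds in all phases for some
$$n=\tilde O\big(d^2\alpha^{-5}\gamma^{-6}+\gamma^{-2}\ln\tfrac1\beta\big)=\tilde O\big(d^{14}\alpha^{-29}+d^4\alpha^{-8}\ln\tfrac1\beta\big).$$
We have not optimized these exponents, and we make no claim of computational efficiency.

## IV. Prediction Accuracy Analysis

We first record the properties of the discrepancy.

**Lemma 1.** On every input, $0\le\Lambda_b\le\kappa\Delta$. Changing one query affects only the discrepancy of its own block, and by at most $\kappa$. Changing one pool record changes each $\Lambda_{\le b}$ by at most $2\kappa$. Under Assumption 2, i.i.d. points satisfy $\mathbb P[\Lambda_{\le B}>2\gamma N]\le\beta_j$.

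*Proof.* See Appendix A. ∎

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is $(\alpha,\beta)$-accurate.

*Proof.* See Appendix B. ∎

## V. Differential-Privacy Analysis

In this section Assumptions 1 and 2 hold and all inputs are arbitrary. The first lemma shows that the proposal covers $\mathcal G$ and depends only mildly on each pool record.

**Lemma 2.** (i) $T_b\le Q_b/2$ pointwise. (ii) Changing one pool record multiplies $Q_b(y^b)$ by at most $4e$.

*Proof.* See Appendix C. ∎

The next lemma concerns transcripts that distinguish two neighboring pools.

**Lemma 3.** Let $f,f'$ be the averaged predictors of two pools that differ in one record. Let $x,y$ have length at most $N$. If $p_f(y|x)>e\,p_{f'}(y|x)$, then some $g\in\mathcal G$ satisfies $p_g(y|x)\ge e^{8\gamma N}p_f(y|x)$.

*Proof.* Put $g_\lambda=f+\lambda(f-f')$ and $\psi(\lambda)=\ln p_{g_\lambda}(y|x)$. The two averages differ in one term, so $g_\lambda\in\mathcal G$ for $-1\le\lambda\le\alpha k/4$. On that interval,
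$$\psi''(\lambda)=-\sum_t\frac{(f-f')(x_t)^2}{(1+y_tg_\lambda(x_t))^2}\ge-\frac{16N}{\alpha^2k^2}=-\frac1{32\gamma N}.$$
Assumption 2 gives $\gamma N\ge1$. Since $\psi(0)-\psi(-1)>1$, Taylor's theorem gives $\psi'(0)\ge1-1/(64\gamma N)\ge3/4$. Take $\lambda=16\gamma N$, which is at most $\alpha k/4$. Then
$$\psi(\lambda)-\psi(0)\ge\frac{3\lambda}4-\frac{\lambda^2}{64\gamma N}=8\gamma N.\qquad∎$$

**Lemma 4.** Consider the answers of one phase.

(i) Changing query $s$ multiplies the probability of $y_{-s}$ by at most $e^{6\kappa}$.

(ii) Changing one pool record multiplies the probability of $y$ by at most $e^{1+12\kappa}$.

*Proof.* We compute the law of each branch and then prove the two claims. Conditioning on the queries is omitted from the notation.

*1) Main branch.* Let $\pi_b$ be the probability that $b$ is the last block answered with $f$. It does not depend on the answers. The law of the branch is
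$$M(y)=\sum_{b=1}^B\pi_b\,p_f(y^{\le b})\,2^{-(N-b\Delta)}.$$
Suppose every $\Lambda_{\le b}$ changes by at most $\tau$. Increase $\nu_0$ by $\tau$ and, if $b<B$, increase $\nu_b$ by $2\tau$. This maps noise values with last block $b$ on the old input to noise values with last block $b$ on the new input. Hence
$$\pi_b\text{ changes by a factor of at most }e^{6\tau}.\tag{2}$$
Reaching block $b\ge2$ requires $\nu_0-\nu_{b-1}>\Lambda_{\le b-1}-3\gamma N$. Since $\mathbb Ee^{\nu_0-\nu_{b-1}}=16/9$, Markov's inequality gives
$$\pi_b\le2e^{3\gamma N-\Lambda_{\le b-1}}.\tag{3}$$
This bound is trivial for $b=1$.

*2) Reference branch.* The probability of answering $y^a$ in block $a$ and then continuing is exactly $T_a(y^a)$. The law of the branch is therefore $R(y)=\sum_bR_b\,2^{-(N-b\Delta)}$, where
$$R_b=(Q_b-T_b)\prod_{a<b}T_a\quad(b<B),\qquad R_B=Q_B\prod_{a<B}T_a.$$
By Lemma 2(i),
$$\tfrac12Q_b\prod_{a<b}T_a\le R_b\le Q_b\prod_{a<b}T_a.\tag{4}$$
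Only one proposal appears in (4), so the loss in Lemma 2(ii) does not accumulate over blocks. Moreover, for every $g\in\mathcal G$,
$$R_b\ge\prod_{a\le b}T_a\ge e^{-2\gamma N-\Lambda_{\le b}}\,p_g(y^{\le b}).\tag{5}$$

*3) Changing a query.* Let $s$ lie in block $a$. After summing over $y_s$, neither $p_f$ nor $Q_a$ depends on $x_s$. By (2) and Lemma 1, the marginal of $M$ changes by a factor of at most $e^{6\kappa}$. For the target, we have
$$\sup_gp_g(y^a_{-s})\le\sum_{y_s}\sup_gp_g(y^a)\le2\sup_gp_g(y^a_{-s}).$$
Thus $\sum_{y_s}T_a$ changes by a factor of at most $2e^\kappa$. No other factor in (4) involves position $s$. The marginal of $R$ therefore changes by a factor of at most $4e^\kappa\le e^{6\kappa}$, which proves (i).

*4) Changing a pool record.* Use primes for the second pool. Inequality (4) and Lemmas 1 and 2(ii) give $R\le8e^{1+2\kappa}R'$.

Fix $y$ and $b$. If $p_f(y^{\le b})\le e\,p_{f'}(y^{\le b})$, then (2) gives
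$$\pi_bp_f(y^{\le b})\le e^{1+12\kappa}\pi_b'p_{f'}(y^{\le b}).$$
Otherwise, apply (5) to the function $g$ from Lemma 3. Together with (3), this gives
$$\pi_bp_f(y^{\le b})\le2e^{3\gamma N-8\gamma N+2\gamma N+\Lambda_b}R_b\le2e^{-2\gamma N}R_b\le\beta_jR_b.$$
Here we used $\Lambda_b\le\kappa\Delta\le\gamma N$ and Assumption 2. Summing over $b$ yields $M\le e^{1+12\kappa}M'+\beta_jR$. Consequently,
$$(1-\beta_j)M+\beta_jR\le(1-\beta_j)e^{1+12\kappa}M'+16e^{1+2\kappa}\beta_jR'.$$
Since $16\le e^{10\kappa}$, this proves (ii). ∎

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 is $\epsilon$-private with $\epsilon=20\ln(4/\alpha)$.

*Proof.* We first analyze relabeling, following [12]. When one point is changed, the set of traces on the other points stays the same. Each such trace has one or two extensions to the changed point.

If the changed point is a query, summing over its label multiplies the weight of each such trace by $1$ or $2$. After normalization, the law of the other hidden labels changes by a factor of at most $4$. If it is a pool record, the multiplier lies in $[e^{-1},1+e^{-1}]$. The law of the new labels then changes by a factor of at most $(e+1)^2<14$.

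It suffices to consider query lists that end with a complete phase, since shorter transcripts are marginals. The probability of a transcript is a sum over hidden labels of a product with one answering factor and one relabeling factor per phase. Released answers do not affect later phases.

Suppose query $s$ of phase $j$ changes. Only four factors are affected.

- The answering factor of phase $j$, summed over $y_s$, changes by at most $e^{6\kappa}$.
- The two factors of phase $j+1$ together change by at most $14e^{1+12\kappa}$. This holds for any hidden labels of query $s$ in the two executions.
- The relabeling factor of phase $j$, summed over that hidden label, changes by at most $4$.

The total loss is at most $18\kappa+1+\ln56$. This is at most $20\kappa$ because $\kappa\ge\ln16$. A training record affects only the two factors of phase 1, so the same bound holds for it. ∎

**Remark 3.** The first hypothesis of an accurate predictor is the output of a PAC learner, so finite VC dimension is also necessary. At budget $20\ln(4/\alpha)$, purely private everlasting prediction is thus possible exactly for the VC classes.

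## VI. Extension: An Error Floor at Every Finite Budget

In the optimization setting of [1], the error tends to zero under a fixed finite budget. We show that prediction does not allow this.

A *structure* is a finite set $A$ with a symmetric map $F:A\times A\to2^A$ such that $F(a,a)=\emptyset$. A subset is *closed* if it contains $F(a,b)$ whenever it contains $a$ and $b$. Three distinct points are *dependent* if one of them belongs to the value of $F$ at the other two. A *line* is a closed set in which every three distinct points are dependent.

Let $\mathcal X^*$ be the disjoint union of one copy of each structure. Let $\mathcal C^*$ consist of the $\pm1$ indicators of all lines in these structures. The domain is countable. The VC dimension is at most two: three points on a line can be named so that $c\in F(a,b)$, and then no line contains $a$ and $b$ without $c$.

**Theorem 3.** Let $\epsilon\ge1$, $\beta<1$ and $\alpha\le\exp(-500\epsilon^2e^\epsilon)$. For every $n$, no predictor for $\mathcal C^*$ is both $\epsilon$-private and $(\alpha,\beta)$-accurate.

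The proof plants a few queries in a legitimate stream. On arrival they look like positive examples. Once the real positive examples are removed, they look like negative examples. Neither answer to them is then compatible with privacy.

Fix $0<\zeta<\rho<1$. Give the slots $t=1,\dots,N$ independent types $\sigma_t\in\{\mathsf W,\mathsf U,\mathsf Z\}$ with probabilities $1-\rho$, $\rho-\zeta$ and $\zeta$. These stand for negative, positive and planted queries.

**Lemma 5.** For every $N$ and $\eta>0$, there are random streams $x,x',x''\in(\mathcal X^*)^N$, jointly distributed with $\sigma$, with the following properties.

(i) The streams $x,x'$ differ only in $\mathsf Z$ slots, and $x',x''$ differ only in $\mathsf U$ slots.

(ii) The law of $(\sigma,x)$ is within $2\eta$ of a mixture of laws. In each of these, $x$ is i.i.d. and some fixed $c\in\mathcal C^*$ has $c(x_t)=-1$ exactly in the $\mathsf W$ slots.

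(iii) If two type patterns agree before $t$ and have the same $\mathsf W$ slots, their conditional laws of $x'_{\le t}$ are within $\eta$.

(iv) If two type patterns agree before $t$ and have the same $\mathsf U$ slots, their conditional laws of $x''_{\le t}$ are within $\eta$.

*Proof.* See Appendix D. ∎

*Proof of Theorem 3.* Suppose such a predictor exists. Set
$$r=2e^{\epsilon+3},\qquad\rho=\tfrac12e^{-12\epsilon^2r},\qquad\zeta=\rho/r.$$
Since $\exp(-500\epsilon^2e^\epsilon)\le\zeta/4$, we may take $\alpha=\zeta/4$. We let $N\to\infty$, choosing $\eta=\rho^N/N$ in Lemma 5.

*1) An event of constant probability.* Let $u$ and $z$ count the $\mathsf U$ and $\mathsf Z$ slots. Let $C$ be the event that $z\ge\zeta N/2$ and $u+z\le2\rho N$. Its probability tends to one. Call an answer wrong if it is $+1$ in a $\mathsf W$ slot or $-1$ in a $\mathsf U$ slot. Let $E$ be the event that at most $2\alpha N$ answers are wrong.

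On i.i.d. data, accuracy and the Azuma–Hoeffding inequality give at most $2\alpha N$ mistakes with probability at least $1-\beta-o(1)$. Replace the training set by one fixed set, used from now on. This costs a factor of at most $e^{\epsilon n}$. By Lemma 5(ii), for large $N$,
$$\mathbb P_x[C\cap E]\ge p_0:=e^{-\epsilon n}(1-\beta)/2.$$
The event does not involve answers in $\mathsf Z$ slots. Remark 1 therefore gives
$$\mathbb E_{x'}\big[e^{\epsilon z}\mathbf 1_{C\cap E}\big]\ge p_0.\tag{6}$$

*2) Planted queries cannot be singled out.* Let $z_\pm$ count the $\mathsf Z$ slots answered $\pm1$. Run the predictor on $x'$. Let $Y_t$ be the product of $\frac12r^{\mathbf 1[\sigma_s=\mathsf Z]}$ over the non-$\mathsf W$ slots $s\le t$ answered $-1$.

Condition on the set of $\mathsf W$ slots and on $\sigma_{<t}$. A non-$\mathsf W$ slot $t$ has type $\mathsf Z$ with probability $1/r$. If $\sigma_t$ were independent of $y_{\le t}$, the new factor would have conditional mean at most one. The answers $y_{\le t}$ are computed from $x'_{\le t}$, so by Lemma 5(iii) this independence holds up to distance $\eta$. Hence $\mathbb EY_t\le\mathbb EY_{t-1}+\eta r^N$, and $\mathbb EY_N\le2$.

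On $E$, the product has at most $z_-+2\alpha N$ factors. Thus
$$\mathbb E_{x'}\big[(r/2)^{z_-}\mathbf 1_E\big]\le2\cdot4^{\alpha N}.\tag{7}$$

Now run the predictor on $x''$ and condition on the set of $\mathsf U$ slots. A non-$\mathsf U$ slot has type $\mathsf Z$ with probability at most $2\zeta\le\rho$. Repeat the argument using Lemma 5(iv), with factors $\frac12\rho^{-\mathbf 1[\sigma_s=\mathsf Z]}$ over the non-$\mathsf U$ slots answered $+1$. Let $E'\supseteq E$ be the event that at most $2\alpha N$ of the $\mathsf W$ slots are answered wrongly. We obtain
$$\mathbb E_{x''}\big[(2\rho)^{-z_+}\mathbf 1_{E'}\big]\le2\cdot4^{\alpha N}.\tag{8}$$

*3) Contradiction.* Split (6) according to whether $z_+\le z/(2\epsilon)$. In that case,
$$z_-\ln(r/2)\ge\big(1-\tfrac1{2\epsilon}\big)(\epsilon+3)z\ge(\epsilon+1)z.$$
By (7), this part of (6) is at most $2e^{-\zeta N/2}4^{\zeta N/4}$, which tends to zero.

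In the other case, $z_+>\zeta N/(4\epsilon)$ on $C$. Enlarge $E$ to $E'$. The resulting event does not involve answers in $\mathsf U$ slots, so passing from $x'$ to $x''$ costs a factor of at most $e^{\epsilon u}$. By (8), this part of (6) is at most
$$2e^{2\epsilon\rho N}(2\rho)^{\zeta N/(4\epsilon)}4^{\zeta N/4}=2\exp\!\big(\zeta N(\tfrac14\ln4-\epsilon r)\big).$$
This also tends to zero. Since $p_0$ does not depend on $N$, we have contradicted (6). ∎

## VII. Conclusion

For each fixed error, finite VC dimension suffices for everlasting prediction with $\delta=0$, and the budget need not depend on the class. For each fixed budget, finite VC dimension does not suffice for arbitrarily small error. The least budget that serves all VC classes at error $\alpha$ lies between $(1-o(1))\ln\ln(1/\alpha)$ and $20\ln(4/\alpha)$. We have not determined its exact order or the optimal sample size.

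## Appendix

### A. Proof of Lemma 1

The function $\phi$ takes values in $[0,\kappa]$, and the choice $g=g'$ is allowed. This gives the range of $\Lambda_b$ and the effect of one query. A pool record lies in one group, so it changes each $\Lambda_b$ by at most $\kappa/K$. There are $2K$ blocks.

Now let the points be i.i.d., and let $\omega_t$ be uniform signs. We apply symmetrization, the contraction lemma for the $(2/\alpha)$-Lipschitz function $\phi$, and Massart's finite-class lemma [21, Ch. 26]. They give
$$\mathbb E\Lambda_b\le\frac8\alpha\,\mathbb E\sup_{h\in\mathcal H}\sum_{t=1}^\Delta\omega_th(x_t)\le\frac8\alpha\sqrt{2\Delta L}\le\gamma\Delta.$$
The last step uses $\Delta\ge2\ell L/\gamma\ge128L/(\alpha\gamma)^2$.

Thus $\mathbb E\Lambda_{\le B}\le\gamma N$. The squared sensitivities of $\Lambda_{\le B}$ sum to at most $4n_j\kappa^2+N\kappa^2=3N\kappa^2$. McDiarmid's inequality gives $\mathbb P[\Lambda_{\le B}>2\gamma N]\le e^{-2\gamma^2N/(3\kappa^2)}\le\beta_j$. ∎

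### B. Proof of Theorem 1

Put $c_0=c$, and let $c_j\in\mathcal C$ realize the trace drawn in phase $j$. Then $S_j$ is labeled by $c_j$. In phase $j$, each of the following six events fails with probability at most $\beta_j$.

1. The main branch is chosen.
2. $\Lambda_{\le B}\le2\gamma N$, by Lemma 1.
3. All $|\nu_b|<\gamma N/2$. The failure probability is at most $Ne^{-\gamma N}$.
4. The average of $\xi$ over the $k$ parts of the pool is at most $\alpha/4$. These values depend only on the unlabeled points and are independent, so Hoeffding's inequality applies.
5. The drawn trace has $D\le L+\ln(1/\beta_j)$. Indeed, there are at most $e^L$ traces, and that of $c_{j-1}$ has weight one.
6. For all $c',c''\in\mathcal C$, the frequency of $\{c'\ne c''\}$ in the pool is within $\theta_j$ of its probability. The Vapnik–Chervonenkis inequality [22] bounds the failure probability by $4e^{2L}e^{-n_j\theta_j^2/8}=\beta_j$.

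Since $6\sum_j\beta_j<\beta$, we may assume that all these events hold in every phase. Events 5 and 6 and Assumption 2 give $\mathcal D(c_j\ne c_{j-1})\le\alpha/(8j^2)$. Hence $\mathcal D(c_j\ne c)\le\alpha/4$ for every $j$.

Events 1–3 imply that all of phase $j$ is answered with $f$. Each $f_i$ agrees with $c_{j-1}$ on its own part. By event 4, the error of every hypothesis in the phase is
$$\frac\alpha2+\frac{1-\alpha}k\sum_i\mathcal D(f_i\ne c)\le\frac\alpha2+\frac\alpha4+\frac\alpha4=\alpha.\qquad∎$$

### C. Proof of Lemma 2

(i) Fix $g=(1-\frac\alpha2)\mathbb E_{h\sim\mu}h$ in $\mathcal G$. For each group $V_i$, define $g_i\in\mathcal G$ by replacing every $h$ with the fit of its trace on $V_i$. Then $g_i=g$ on $V_i$. Put $\bar g=\frac1K\sum_ig_i$. Concavity of the logarithm, inequality (1) and the definition of $\Lambda_b$ give
$$\ln p_{\bar g}(y^b)\ge\frac1K\sum_i\ln p_{g_i}(y^b)\ge\ln p_g(y^b)-\Lambda_b.$$

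Draw one function from $\mu$ independently for each section, and let $v$ consist of their traces. For each $x$, the value $g_v(x)$ is an average of $\ell$ independent variables in $[-1,1]$ and has mean $\bar g(x)$. Hence $\mathbb E|g_v(x)-\bar g(x)|\le\ell^{-1/2}$. Some description therefore satisfies
$$\sum_{x\in x^b}|g_v(x)-\bar g(x)|\le\Delta\ell^{-1/2}\le\alpha\gamma\Delta/2.$$
By (1), this description has $p_{g_v}(y^b)\ge e^{-\gamma\Delta-\Lambda_b}p_g(y^b)$. The number of descriptions is at most $e^{\ell L}\le\frac12e^{\gamma\Delta}$. Thus $Q_b(y^b)\ge2e^{-2\gamma\Delta-\Lambda_b}p_g(y^b)$, and we take the supremum over $g$.

(ii) Delete the label of the changed point from each description. Both pools give the same set of reduced descriptions, and each reduced description has one or two extensions in either pool.

Any two extensions of one reduced description, in either pool, differ in at most one fit. Their functions differ by at most $2/K$ everywhere. By (1), their likelihoods on a block differ by a factor of at most $e^{4\Delta/(\alpha K)}\le e$. The sum of the likelihoods thus changes by a factor of at most $2e$, and the number of descriptions by a factor of at most $2$. ∎

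### D. Proof of Lemma 5

Here a structure may also carry a distinguished subset $P$. An *embedding* is an injection $\iota$ with $F(\iota a,\iota b)=\iota(F(a,b))$ that preserves membership and non-membership in $P$. Substructures are closed subsets. The *free amalgam* of two structures over a common, possibly empty substructure is their union, with $F=\emptyset$ on pairs contained in neither one. A *free amalgamation class* is closed under isomorphisms, substructures and free amalgams.

We use the following case of the main Ramsey theorem of [17].

**Lemma 6** ([17]). Let $\mathcal K$ be a free amalgamation class. Let $A_0,A_1\in\mathcal K$ carry arbitrary linear orders, and let $q\ge1$. There is a linearly ordered $A_2\in\mathcal K$ with the following property. For every $q$-coloring of the order-preserving embeddings $A_0\to A_2$, some order-preserving copy of $A_1$ in $A_2$ contains embeddings of only one color.

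We need a probabilistic consequence.

**Lemma 7.** Let $\mathcal K$ be a free amalgamation class, $A\in\mathcal K$ and $\eta>0$. There are $A^+\in\mathcal K$ and a random embedding $\iota:A\to A^+$ with the following property. For every isomorphism $\varphi:A'\to A''$ between closed subsets of $A$, the laws of $\iota|_{A'}$ and $\iota\circ\varphi$ are within $\eta$.

*Proof.* Let $I$ be the finite set of such isomorphisms. For a given $A^+$, a *test* assigns to each $\varphi\in I$ a function $\chi_\varphi$ from the embeddings $A'\to A^+$ to $[0,1]$. The sum of the distances in question equals the maximum over tests of
$$\sum_{\varphi\in I}\mathbb E\big[\chi_\varphi(\iota|_{A'})-\chi_\varphi(\iota\circ\varphi)\big].\tag{9}$$
This expression is bilinear in the test and the law of $\iota$. By the minimax theorem, it suffices to find $A^+$ such that each test admits a law making (9) at most $\eta$.

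Let $\hat A$ be the disjoint union of copies of $A$, one for each linear order of $A$. Order $\hat A$ by concatenation. Partition $[0,1]$ into finitely many intervals of length at most $\eta/|I|$, used as colors. Apply Lemma 6 successively, once for each $\varphi$ and each order of its domain.

This gives an ordered $A^+$ with the following property. For every test there is an ordered copy of $\hat A$ in which the color of $\chi_\varphi$ depends only on the order that the embedding induces on $A'$.

Let $\iota$ map $A$ onto a uniformly chosen one of its ordered copies inside this copy of $\hat A$. Both $\iota|_{A'}$ and $\iota\circ\varphi$ induce a uniformly random order on $A'$. Each term of (9) is therefore at most $\eta/|I|$. ∎

We now apply Lemma 7 twice to construct the streams, and then verify their properties.

*1) First embedding.* Call a pair *linked* if its value under $F$ is nonempty. Let $\mathcal K_1$ consist of the structures with a distinguished set $P$ in which all values of $F$ lie in $P$ and every pairwise linked triple is dependent. A pairwise linked triple in a free amalgam lies in one of the two factors. Hence $\mathcal K_1$ is a free amalgamation class.

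For each pattern $\sigma$, define a structure $A_\sigma$ as follows. It contains two sets $\Sigma_\sigma^+$ and $\Sigma_\sigma^-$, each of size $\lceil N^2/\eta\rceil+N$. It also has one extra point for each $\mathsf Z$ slot. The set $P$ consists of $\Sigma_\sigma^+$ and the extra points.

Choose distinct points $b_1,\dots,b_N$, with $b_t\in\Sigma_\sigma^-$ in $\mathsf W$ slots and $b_t\in\Sigma_\sigma^+$ otherwise. Let $a_t$ be the extra point of slot $t$ if $\sigma_t=\mathsf Z$, and let $a_t=b_t$ otherwise. For $s<t$ with $\sigma_s=\mathsf Z$, put
$$F(a_s,a_t)=F(a_t,a_s)=\{a_i:i\le s,\ \sigma_i=\mathsf Z\}.\tag{10}$$
All other values are empty.

In a pairwise linked triple, the two earliest slots have type $\mathsf Z$. The earliest point then belongs to the value of $F$ at the other two. Thus $A_\sigma\in\mathcal K_1$. Apply Lemma 7 to the disjoint union of all $A_\sigma$, obtaining a random embedding $\iota_1$ into some $(A_1,F,P)\in\mathcal K_1$.

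*2) Second embedding.* Define $F'$ on $A_1$ by setting $F'(a,b)=P$ for distinct unlinked $a,b\in P$, and $F'=F$ elsewhere. The set $P$ is closed under $F'$. Every triple in $P$ is dependent under $F'$, since it either contains an unlinked pair or was already dependent. So $P$ is a line of $(A_1,F')$.

Now drop the distinguished subset. Apply Lemma 7 to $(A_1,F')$ in the class of all structures, obtaining a random embedding $\iota_2$ into a structure contained in $\mathcal X^*$. The image $\iota_2(P)$ is always a line.

Draw $\sigma,\iota_1,\iota_2$ independently and write $\iota=\iota_2\circ\iota_1$. Set $x_t=\iota(b_t)$ and $x'_t=\iota(a_t)$, using the points of $A_\sigma$. Obtain $x''$ from $x'$ by putting one fixed point of $\mathcal X^*$ in every $\mathsf U$ slot. Property (i) is immediate.

*3) Property (ii).* Fix a pattern $\sigma^\circ$. For every $\sigma$, the set $\Sigma_\sigma^+\cup\Sigma_\sigma^-$ contains no linked pair and is therefore closed. Every sign-preserving bijection $\varphi$ from it to $\Sigma_{\sigma^\circ}^+\cup\Sigma_{\sigma^\circ}^-$ is an isomorphism.

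Take $\varphi$ uniformly at random. By the choice of $\iota_1$, the law of $x$ given $\sigma$ is within $\eta$ of that of $(\iota(\varphi(b_t)))_t$. The latter stream samples without replacement from $\iota(\Sigma_{\sigma^\circ}^+)$ and $\iota(\Sigma_{\sigma^\circ}^-)$, according to the types. Sampling with replacement changes its law by at most $\eta$.

After this change, the stream is, given $\iota_1$ and $\iota_2$, i.i.d. from
$$\rho\operatorname{Unif}\big(\iota(\Sigma_{\sigma^\circ}^+)\big)+(1-\rho)\operatorname{Unif}\big(\iota(\Sigma_{\sigma^\circ}^-)\big).$$
The line $\iota_2(P)$ contains the first set and avoids the second.

*4) Property (iii).* By (10), the set $\{a_1,\dots,a_t\}$ is closed. Its indexed isomorphism type is determined by $\sigma_{<t}$ and by whether $\sigma_t=\mathsf W$. The claim follows from the choice of $\iota_1$, since applying the independent map $\iota_2$ cannot increase the distance.

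*5) Property (iv).* Fix any value of $\iota_1$, and consider the points $\iota_1(a_s)$ with $s\le t$ and $\sigma_s\ne\mathsf U$. Those lying in $P$ all come from $\mathsf Z$ slots, so they are pairwise linked. Hence $F'=F$ on all pairs of the points considered, and by (10) they form a closed subset of $(A_1,F')$.

Since $P$ is no longer distinguished, the indexed isomorphism type of this subset depends only on $\sigma_{<t}$ and on whether $\sigma_t=\mathsf U$. By the choice of $\iota_2$, the two laws in (iv) are within $\eta$ for any two fixed values of $\iota_1$. Averaging over those values proves the claim. ∎
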